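\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mylemma}{Lemma}
\newtheorem{mypps}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pm}{\mathrm{P}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\begin{document}
\title{Parallel Compressed Sensing with Staircase Supports: How Far a
Permutation Can Relax the Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In parallel compressed sensing, a $d$-dimensional signal is permuted into $N$
columns that share one sensing matrix, whose required order of restricted
isometry is set by the densest column. We ask which fixed permutation is best
when the large entries are only known to lie in some {\it staircase} (downward
closed set) of size $s$. For sparse signals on arrays of bounded aspect ratio,
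the smallest achievable order is shown to be
$\lambda+\Theta\big((\lambda L^{d-1})^{1/2}+(\lambda L)^{1-1/d}\big)+O(1)$.
Here $\lambda=s/N$, and $L$ is the logarithm of the smaller of $N$ and the
ratio of the array size to $s$. The bound is attained by one explicit scan
order, which depends on neither $N$ nor $s$. When the columns are numerous, the
leading constant is found as well. For example, for an $N\times N$ signal with
$s=N$, the best order is $(1+o(1))\sqrt{\ln N}$, whereas the zigzag scan needs
order at least $(\sqrt N-1)/2$ for infinitely many $N$.
\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, declustering, lower sets, parallel processing, permutation.
\end{IEEEkeywords}

\section{Introduction}
Compressed sensing (CS) recovers a sparse vector ${\bf x}$ from a short
measurement vector ${\bf y}={\bf Ax}$, for instance by solving
\begin{equation}\label{l1}
\min_{\bf z}\|{\bf z}\|_1\quad\text{s.t.}\quad {\bf Az}={\bf y}.
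\end{equation}
Recovery is guaranteed if ${\bf A}$ has the restricted isometry property (RIP)
of an order matching the sparsity \cite{Candes}. For multidimensional signals,
${\bf A}$ becomes very large. The parallel CS scheme of Fang, Vorobyov, Jiang
and Taheri \cite{Fang} arranges the signal in $N$ columns, which are measured
with the same small matrix and decoded separately; see also \cite{Fang2}. Since
the densest column dictates the RIP order, the entries are permuted first.

The permutation analyzed in \cite{Fang} reads the signal in zigzag order and
writes it out row by row. The analysis uses a layer model, in which the
probability of a large entry is constant along each antidiagonal, and bounds
the probability that the permutation lowers the RIP order. It does not say how
low the order can be made. In addition, the layer model fixes the shape of the
low-frequency region, whereas a spectrum may decay at different and unknown
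rates in different directions. A standard model for this situation is a lower
set, called a staircase below. Lower sets are used for CS of polynomial
expansions in \cite{Chkifa}, where the measurements mix all coefficients.

Two general remedies for uneven sparsity are known. One is to scramble the
signal at random \cite{Do}, which works with high probability for each fixed
support. The other is to measure the signal under several partitions taken from
a hash family \cite{Colbourn}. Neither identifies the best single permutation
for a class of supports.

The closest combinatorial problem is declustering, in which a grid is spread
over $N$ disks so that every {\it box} is split evenly. An additive error
$O(\log^{d-1}N)$ is achievable under a condition on the prime factorization of
$N$ \cite{Chen,Doerr}, and $\Omega(\log^{(d-1)/2}N)$ is unavoidable
\cite{Doerr}. A planar staircase of size $s$ may need about $\sqrt s$ boxes, so
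adding up these errors gives only $O(\sqrt s\log N)$. Dealing out the positions
along a space-filling curve is proposed in \cite{Faloutsos}, and the number of
pieces into which such a curve cuts a region is related to its surface area in
\cite{Moon}. However, the surface of a thin staircase is as large as its
volume.

In this paper, we look for the permutation that minimizes the RIP order in the
worst case over all staircases of size $s$. To our knowledge, this question has
not been studied. There are three contributions. First, we give a scan order
that splits every staircase almost evenly, for all $N$ and $s$ at once. In the
plane its error is $O(1+\sqrt{(s/N)\log N})$. Second, we show in every
dimension that no permutation has an error of smaller order. Third, when the
columns are numerous, we determine the optimum with its leading constant, and
in many cases exactly.

Several ingredients are borrowed. The scan has the group-by-group form of
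\cite{Fang} and uses Morton's bit interleaving \cite{Morton} inside each group.
Counting boundary cells along diagonals is a standard device for monotone sets,
and the exponent $1-1/d$ is familiar from integration of monotone functions
\cite{Papa}. Dyadic boxes of equal volume and many shapes go back to Roth
\cite{Roth}, and the disjointness of their corners is exploited in \cite{Bukh}.

Section~\ref{pcs} sets up the model. Section~\ref{perm} states the results on
permutations, and Section~\ref{ex} applies them to three examples.
Section~\ref{concl} concludes the paper. The propositions are proved in the
appendices.

\section{Parallel CS}\label{pcs}
Let $d\ge2$ and $[n]=\{1,\dots,n\}$. A signal ${\bf X}$ is a real array indexed
by $\G=[n_1]\times\cdots\times[n_d]$, where $n_1\cdots n_d=MN$ and $N\ge2$. A
permutation $\Pm$ rearranges it into an $M\times N$ matrix, and the
measurements are ${\bf Y}={\bf A}\Pm({\bf X})$ with
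${\bf A}\in\mathbb{R}^{K\times M}$. For $T\subseteq\G$, let $c_j(T)$ be the
number of positions of $T$ sent to column $j$. Throughout, $\log$ is to base
$2$, and a box is a product of intervals of integers.

\subsection{Known Results on CS for 1D Signals}
Let $\delta_k$ be the least $\delta$ such that
$\big|\|{\bf Az}\|_2^2-\|{\bf z}\|_2^2\big|\le\delta\|{\bf z}\|_2^2$ for all
$k$-sparse ${\bf z}$. Following \cite{Fang}, RIP of order $k$ means
$\delta_{2k}<\sqrt2-1$.

\begin{mylemma}[\cite{Candes}]\label{lem:candes}
If ${\bf A}$ has the RIP of order $k$, the solution $\hat{\bf x}$ of
(\ref{l1}) satisfies
$\|\hat{\bf x}-{\bf x}\|_1\le C_0\|{\bf x}-{\bf z}\|_1$ for every $k$-sparse
${\bf z}$, where $C_0$ depends only on $\delta_{2k}$.
\end{mylemma}

\subsection{Parallel CS for Signals with Staircase Supports}
Positions are compared coordinatewise. For $T\subseteq\G$, let $\dn T$ and
$\up T$ be the sets of $x\in\G$ such that $x\le y$, respectively $x\ge y$, for
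some $y\in T$.

\begin{mydef}
A set $S\subseteq\G$ is a staircase if $S=\dn S$. For an integer $1\le s\le MN$,
the load of $\Pm$ and the optimal load are
\[
\kappa(\Pm,s)=\max_{\substack{S\text{ staircase}\\ |S|\le s}}\ \max_j c_j(S),
\qquad \kappa^*(s)=\min_{\Pm}\kappa(\Pm,s).
\]
\end{mydef}

The following lemma collects standard arguments which show that the load
governs the size of the sensing matrix. Let ${\bf X}_S$ agree with ${\bf X}$ on
$S$ and vanish elsewhere.

\begin{mylemma}\label{lem:oper}
Let $\kappa=\kappa(\Pm,s)$, and let $S$ range over staircases of size at most
$s$.
\begin{enumerate}
\item If ${\bf A}$ has the RIP of order $\kappa$, then solving (\ref{l1}) in
each column gives $\|\hat{\bf X}-{\bf X}\|_1\le C_0\min_S\|{\bf X}-{\bf X}_S\|_1$
for every ${\bf X}$, where the norms are entrywise.
\item With $K=2\kappa$ and a suitable ${\bf A}$, distinct signals, each
supported in some $S$, have distinct measurements.
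\item If $K<\kappa$, there is an $S$ such that no signal supported in $S$ is
determined by ${\bf Y}$, even if $S$ is known.
\end{enumerate}
\end{mylemma}
\begin{IEEEproof}
The columns of $\Pm({\bf X}_S)$ are $\kappa$-sparse. Summing
Lemma~\ref{lem:candes} over the columns gives 1), and a Vandermonde matrix with
distinct nodes gives 2). For 3), choose $S$ and $j$ with $c_j(S)=\kappa>K$. The
corresponding $\kappa$ columns of ${\bf A}$ are linearly dependent, so some
nonzero signal supported in $S$ has zero measurements.
\end{IEEEproof}

\section{Permutation}\label{perm}
We use the notation
\begin{equation}\label{notation}
\lambda=\frac sN,\qquad L=\max\Big\{1,\ \log\min\Big\{N,\frac{MN}{s}\Big\}\Big\},
\qquad \Delta=(\lambda L^{d-1})^{1/2}+(\lambda L)^{1-1/d}.
\end{equation}
Also let $Q=L^{d-1}$. The two terms of $\Delta$ equal
$\lambda(Q/\lambda)^{1/2}$ and $\lambda(Q/\lambda)^{1/d}$. Thus the first is
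dominant for $\lambda\le Q$ and the second for $\lambda\ge Q$.

\subsection{Discussion about the Zigzag Scan}
Every load is at least $\lceil\lambda\rceil$, the value that a permutation
tailored to a known support achieves \cite{Fang}. The zigzag scan can be far
from this value.

\begin{mylemma}\label{lem:zigzag}
Let $\G=[N]\times[N]$ with $N=q^2$ and $q$ odd. The zigzag-scan-based
permutation of \cite{Fang} has $\kappa(\Pm,N)\ge(\sqrt N-1)/2$.
\end{mylemma}
\begin{IEEEproof}
The first row is a staircase of size $N$. For odd $j$, the position $(1,j)$ is
the last one scanned in its antidiagonal, so its index is $a=j(j+1)/2$. If $q$
divides $2j+1$, then $8a+1=(2j+1)^2\equiv0\pmod N$, which determines $a$ modulo
$N$ and hence the column. These odd $j$ form a residue class modulo $2q$, and
at least $(q-1)/2$ of them lie in $[N]$.
\end{IEEEproof}

\subsection{Dyadic-scan-based Permutation}
We keep the row-by-row reshaping and change only the scan. For
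$m\in\mathbb{Z}_{\ge0}^d$, let $|m|=m_1+\cdots+m_d$ and define the {\it group}
\[
D_m=\{x\in\mathbb{Z}^d:\ 2^{m_i}\le x_i<2^{m_i+1}\text{ for all }i\},
\qquad |D_m|=2^{|m|}.
\]
For $x\in D_m$, write $x_i$ in binary as $1\,b_{i,1}\cdots b_{i,m_i}$.

\begin{mydef}
The dyadic scan visits the groups in order of increasing $|m|$, with ties
broken lexicographically. Inside a group, it sorts the positions
lexicographically by the word
\[
b_{1,1}\cdots b_{d,1}\ \ b_{1,2}\cdots b_{d,2}\ \ b_{1,3}\cdots,
\]
in which nonexistent digits are omitted. Positions outside $\G$ are skipped.
The dyadic-scan-based permutation $\Pm_{\rm D}$ writes the scanned sequence row
by row into an $M\times N$ matrix.
\end{mydef}

For example, a $7\times7$ signal is scanned in the order
\[
\begin{bmatrix}
1&2&3&6&7&8&9\\
4&10&11&18&19&20&21\\
5&12&13&22&23&24&25\\
14&26&28&34&35&38&39\\
15&27&29&36&37&40&41\\
16&30&32&42&43&46&47\\
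17&31&33&44&45&48&49
\end{bmatrix}.
\]
Unlike in the usual Morton order, the coordinates are aligned at their leading
digits. A long thin group is therefore subdivided into long thin pieces.

\begin{mypps}\label{pps:upper}
There is a constant $C$, depending only on $d$, such that under $\Pm_{\rm D}$
every staircase $S$ with $|S|\le s$ and every column $j$ satisfy
\[
\Big|c_j(S)-\frac{|S|}{N}\Big|\le C(1+\Delta).
\]
In particular, $\kappa(\Pm_{\rm D},s)\le\lambda+C(1+\Delta)$ for all arrays,
all $N\ge2$ and all $1\le s\le MN$.
\end{mypps}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{Limits of Arbitrary Permutations}
To bound the load of an arbitrary permutation from below, we deform one
staircase in favor of each column in turn, without changing its size. Two sets
are {\it incomparable} if no position of either is $\le$ a position of the
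other. Given $w\ge1$, a {\it tile} is a box in $\G$ with $w$ positions.

\begin{mylemma}\label{lem:exchange}
Let $\mathcal U_1,\dots,\mathcal U_h$ and $\mathcal V\ne\emptyset$ be families
of tiles. Suppose that, for each $t$, we have
$|\mathcal U_t|\le|\mathcal V|/2$, and the tiles of $\mathcal U_t$ together
with those of $\mathcal V$ are pairwise incomparable. Let $U$ be the union of
the tiles of all the $\mathcal U_t$, and $V$ the union of those of
$\mathcal V$. If
\begin{equation}\label{room}
|\dn(U\cup V)|\le s\le|\G\setminus\up(U\cup V)|,
\end{equation}
then the load $\kappa=\kappa(\Pm,s)$ of any permutation satisfies
\[
\kappa\ge\lambda+\frac{|U|-(2w-1)\kappa}{hN}.
\]
\end{mylemma}
\begin{IEEEproof}
Call a column {\it frequent} if it receives a position from more than half of
the tiles of $\mathcal V$, and {\it rare} otherwise. Since
$|V|=w|\mathcal V|$, at most $2w-1$ columns are frequent. Since
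$|\dn U|\le s$, each of them receives at most $\kappa$ positions of $U$. Hence,
for some $t$, the union $U_t$ of the tiles of $\mathcal U_t$ satisfies
\begin{equation}\label{rare}
\sum_{j\text{ rare}}c_j(U_t)\ge\frac{|U|-(2w-1)\kappa}{h}.
\end{equation}

Let $E=U_t\cup V$. The sets $B_0=\dn E\setminus\up E$ and
$B_1=\G\setminus\up E$ are staircases with $B_0\subseteq B_1$,
$|B_0|\le s-|V|$ and $|B_1|\ge s$. Adding minimal missing positions one at a
time gives a staircase $B$ with $B_0\subseteq B\subseteq B_1$ and
$|B|=s-|V|$. It is disjoint from $E$.

Adding any tiles of $\mathcal U_t\cup\mathcal V$ to $B$ gives a staircase.
Indeed, let $x\le y$ with $y$ in such a tile $T$. If $x\notin\up E$, then
$x\in B_0$. Otherwise $y'\le x\le y$ for some $y'\in E$. Incomparability forces
$y'\in T$, and then $x\in T$ because $T$ is a box.

In particular, $S=B\cup V$ is a staircase of size $s$, so $\kappa\ge c_j(S)$
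for all $j$. If $j$ is rare, remove from $S$ exactly $|\mathcal U_t|$ tiles of
$\mathcal V$ that send nothing to column $j$, and add $U_t$. The result is
again a staircase of size $s$, so $\kappa\ge c_j(S)+c_j(U_t)$. Summing over all
$N$ columns and using (\ref{rare}) proves the lemma.
\end{IEEEproof}

Combined with a pigeonhole argument for small $\lambda$, the lemma shows that
the error term in Proposition~\ref{pps:upper} has the best possible order.

\begin{mypps}\label{pps:lower}
Let $\max_in_i\le\rho\min_in_i$. There are $c,\sigma_0>0$, depending only on
$d$ and $\rho$, such that for all $N\ge2$ and $1\le s\le\sigma_0MN$, every
permutation satisfies
\[
\kappa(\Pm,s)\ge\lambda+c\Delta-1.
\]
Consequently, $\kappa^*(s)=\lambda+\Theta(\Delta)+O(1)$.
\end{mypps}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:lower}.
\end{IEEEproof}

When $\lambda$ is much smaller than $Q$, the term $\Delta$ dominates the load,
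and its constant can be determined. For $\tau>0$, let $k(\tau)$ be the least
positive integer $k$ with $k(k+1)\ge\tau$.

\begin{mypps}\label{pps:exact}
Fix $d\ge2$, $\theta>0$ and $0<\varepsilon<1$. Let $N\to\infty$ with
$\min_in_i\ge\theta N$ and $\lambda=o((\ln N)^{d-1})$, and put
\[
\tau=\frac{s\,(\ln N)^{d-1}}{N\,(d-1)!}.
\]
Then, for all sufficiently large $N$,
\[
k\big((1-\varepsilon)\tau\big)\le\kappa^*(s)\le k\big((1+\varepsilon)\tau\big).
\]
\end{mypps}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:exact}.
\end{IEEEproof}

Thus $\kappa^*(s)=(1+o(1))\sqrt\tau$ if $\tau\to\infty$. For bounded $\tau$,
the optimal load steps through $1,2,3,\dots$ with sharp thresholds at
$\tau=2,6,12,\dots$.

\section{Examples of Parallel CS with Permutations}\label{ex}
\subsection{Square Coefficient Matrices}
Consider an $N\times N$ matrix of transform coefficients processed in $N$
columns. By Proposition~\ref{pps:exact}, for fixed $k$, the largest $s$ for
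which load $k$ is achievable is $(1+o(1))k(k+1)N/\ln N$.
Table~\ref{tab} compares the loads at $s=N$.

If the positions are instead assigned to independent uniformly random columns,
then even one fixed support of size $N$ puts $(1+o(1))\ln N/\ln\ln N$ entries
in some column with high probability \cite{Raab}. For large $N$, the dyadic
scan on its worst staircase is therefore better than random assignment on any
given one.

\begin{table}[ht]
\caption{Load for an $N\times N$ signal and $s=N$.}\label{tab}
\centering
\begin{tabular}{l|l}
\hline\hline
Permutation&$\kappa(\Pm,N)$\\ \hline
None&$N$\\
Zigzag scan, $N$ an odd square&at least $(\sqrt N-1)/2$\\
Dyadic scan&$\Theta(\sqrt{\log N})$\\
Best permutation&$(1+o(1))\sqrt{\ln N}$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{The Number of Decoding Processors}
Under the assumptions of Proposition~\ref{pps:lower}, Lemma~\ref{lem:oper} and
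Propositions~\ref{pps:upper} and~\ref{pps:lower} show that the least total
number of measurements for exact recovery is
\[
NK=\Theta\big(s+N+\sqrt{sNL^{d-1}}\big).
\]
This is $O(s)$ if and only if $NL^{d-1}=O(s)$. If $s\le(MN)^{1-\delta}$ for a
fixed $\delta>0$, the condition becomes $N=O(s/(\log s)^{d-1})$. This is the
largest number of parallel decoders that costs only a constant factor in
measurements.

\subsection{Random Supports}
Suppose that the entry at $x$ is nonzero with probability $p(x)$, where $p$ is
nonincreasing in each coordinate and $\sum_xp(x)=\lambda N$. The layer model
that \cite{Fang} uses for cosine transform coefficients is a special case. The
sets $S_u=\{x:p(x)>u\}$ are staircases, and the expected sparsity of column $j$
is $\int_0^1c_j(S_u)\,du$. Apply Proposition~\ref{pps:upper} with $s=|S_u|$,
bound $L$ by $\log N$, and use Jensen's inequality. Under $\Pm_{\rm D}$, the
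expected sparsity of every column is then
\[
\lambda+O\big(1+(\lambda\log^{d-1}N)^{1/2}+(\lambda\log N)^{1-1/d}\big).
\]
The permutation uses no knowledge of $p$ or of the shape of its level sets.

\section{Conclusion and Discussion}\label{concl}
For staircase supports, the RIP order called for by the best fixed permutation
exceeds the ideal value $s/N$ by $\Theta(\Delta)+O(1)$. Replacing the zigzag
scan by the dyadic scan attains this for all $N$ and $s$. In the highly
parallel regime, the leading constant has also been found, by means of a
permutation that depends on $s$.

The dimension is treated as fixed, and the lower bound assumes a bounded aspect
ratio. The constants in Propositions~\ref{pps:upper} and~\ref{pps:lower} are
not optimized, and no experiments on natural images are reported. The best
constant in the error term when $\lambda$ is of order $Q$ or larger remains
open, even for $d=2$.

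\appendices
\section{Proof of Proposition~\ref{pps:upper}}\label{app:upper}
Here $\lesssim$ hides factors depending only on $d$. Fix $j$ and let
$e(T)=\big|c_j(T)-|T|/N\big|$, which is subadditive over disjoint unions. A
{\it run} is a possibly empty set of positions that are consecutive in the
scan. The positions of a run go to the columns cyclically. Therefore:
\begin{itemize}
\item[(a)] $e(T)\le1$ if $T$ is a run, or a subset of a run of size at most $N$;
\item[(b)] $e(T)\le|I|/N+1$ if $T$ is a subset of a run $I$.
\end{itemize}

We need two counting estimates. If $S$ meets $D_m$, it contains
$(2^{m_1},\dots,2^{m_d})$, so the map $x\mapsto(\lceil x_i/2\rceil)_i$ sends
$D_m$ into $S$. This map is at most $2^d$-to-one. Hence
\begin{equation}\label{hit}
\sum_{m:\,D_m\cap S\ne\emptyset}|D_m|\le2^ds.
\end{equation}

Next, let $W(v)$ be the total size of the groups that meet $\G$ and have size
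at most $v$. Their positions in $\G$ form a run. At most $(\ell+1)^{d-1}$
groups have $|m|=\ell$. Those meeting $\G$ have
$m_i\le\lfloor\log n_i\rfloor$, and replacing $m_i$ by
$\lfloor\log n_i\rfloor-m_i$ shows that there are at most
$(\log(MN)-\ell+1)^{d-1}$ of them. Multiplying by $2^\ell$ and summing over
$\ell\le\log v$ gives
\begin{equation}\label{W}
W(v)\lesssim v\,\min\{\log(2v),\ \log(2MN/v)\}^{d-1},\qquad 1\le v\le MN.
\end{equation}
For $v<1$ we have $W(v)=0$.

\subsection{The Case $\lambda\le Q$}
Let $t=\sqrt{Q/\lambda}\ge1$ and $v=N/t$. Then $v\le N$ and
$MN/v=(MN/s)\sqrt{\lambda Q}\le(MN/s)Q$. Since $\log Q\lesssim L$, (\ref{W})
gives $W(v)\lesssim vQ$. By (b), the part of $S$ in groups of size at most $v$
has error $\lesssim Q/t+1$. For any larger group $D$, (b) gives
$e(S\cap D)\le|D|/N+1\le2t|D|/N$. Using (\ref{hit}), we obtain
\[
e(S)\lesssim1+Q/t+t\lambda=1+2\sqrt{\lambda Q}.
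\]

\subsection{The Case $\lambda>Q$}
We first consider one group $D=D_m$. A {\it piece of generation} $h\ge0$ is
obtained by fixing the digits $b_{i,a}$ with $a\le\min\{h,m_i\}$. It is a box
with side lengths $2^{\max\{m_i-h,0\}}$, and its intersection with $\G$ is a
run. Coordinate $i$ is {\it free} if $m_i>h$. Let $f_h$ be the number of free
coordinates, and let $u_h$ be the number of pieces divided by $2^h$. Then $f_h$
is nonincreasing, and
\begin{equation}\label{u}
u_0=1,\qquad u_{h+1}=2^{f_h-1}u_h.
\end{equation}

A piece is {\it cut} if it meets $S$ but is not contained in $S$. We claim
that, if $f_h\ge1$, at most $du_h$ pieces of generation $h$ are cut. The pieces
form a grid with $2^h$ indices along each free coordinate. Divide this grid
into diagonals, along which all free indices increase by one and the others
stay fixed. Each diagonal starts where some free index is minimal, so there are
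at most $du_h$ diagonals. Every position of a piece is $\le$ every position of
a later piece on its diagonal. If the later piece meets $S$, the earlier one
lies in $S$. Thus each diagonal has at most one cut piece, as claimed.

Let $g=g(D)$ be the first generation whose pieces have size at most $N$, and
suppose $g\ge1$. Starting from $D$, split a piece into its at most $2^d$
children whenever it is cut, has generation less than $g$, and has at least two
free coordinates. Each final piece $T$ is uncut, or has size at most $N$, or
has exactly one free coordinate. In the last case the scan follows that
coordinate in increasing order, so $S\cap T$ is a run. In all cases
$e(S\cap T)\le1$ by (a).

For $h<g$ we have $f_h\ge1$, so $1=u_0\le\cdots\le u_{g-1}$ by (\ref{u}).
Moreover, $u_h$ at least doubles as long as $f_h\ge2$. Hence at most
$2du_{g-1}$ pieces are split. Pieces of generation $g-1$ have size greater than
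$N$, so $u_{g-1}\le|D|/(N2^{g-1})$. It follows that
\begin{equation}\label{group}
e(S\cap D)\le1+2^{d+1}du_{g-1}\lesssim\frac{|D|}{N2^{g(D)}}
\qquad\text{if }g(D)\ge1.
\end{equation}

We now sum over the groups. Let $Z_g$ be the total size of the groups that meet
$\G$ and have $g(D)\le g$. With $m_i'=\max\{m_i-g,0\}$, the condition
$g(D_m)\le g$ means $2^{|m'|}\le N$. The groups with a given $m'$ have total
size at most $2^{d(g+1)}2^{|m'|}$, so
$Z_g\lesssim2^{dg}N(\log 2N)^{d-1}$. Also $Z_g\le W(2^{dg}N)$.

Choose the integer $\gamma\ge0$ with
$2^{d\gamma}\le\lambda/Q<2^{d(\gamma+1)}$. For $0\le g\le\gamma$, we have
$2^{dg}N\le s$ and $MN/(2^{dg}N)\le(MN/s)Q\,2^{d(\gamma-g+1)}$. The two bounds
on $Z_g$ and (\ref{W}) therefore yield
\[
Z_g\lesssim2^{dg}NQ\,(1+\gamma-g)^{d-1}.
\]
Apply (b) to all groups with $g(D)=0$ together, and (\ref{group}) to each of
the other groups met by $S$. For those with $g(D)>\gamma$, use (\ref{hit}).
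Since $d\ge2$,
\[
e(S)\lesssim1+\sum_{g=0}^{\gamma}\frac{Z_g}{N2^g}+\frac{\lambda}{2^\gamma}
\lesssim1+Q\,2^{(d-1)\gamma}+\frac{\lambda}{2^\gamma}
\lesssim1+(\lambda L)^{1-1/d}.
\]
The two cases together give the proposition. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pps:lower}}\label{app:lower}
Here $\lesssim$ and $\gtrsim$ hide factors depending only on $d$ and $\rho$.
Write $\kappa=\kappa(\Pm,s)$ and $\sigma=s/(MN)$. We choose a large constant
$L_0$ and then a sufficiently small $\sigma_0\le2^{-L_0}$. In the first three
subsections we assume $N\ge2^{L_0}$, so that $L\ge L_0$, $N\ge2^L$ and
$\sigma\le2^{-L}$.

\subsection{A Family of Incomparable Boxes}
Let $r=\lfloor L/(4d^2)\rfloor$ and $J=(r+1)^{d-1}$. Then $3\le J\le Q$ and
$J\gtrsim Q$. Consider integers $q\ge1$ and $\ell$ such that
\begin{equation}\label{fit}
\ell\ge L/4,\qquad \frac{s}{2^dQ}\le(2q)^d2^\ell\le s.
\end{equation}
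Take the $J$ integer vectors $m$ with $|m|=\ell$ and
$0\le m_i-\lfloor\ell/d\rfloor\le r$ for $i<d$. They satisfy
$m_d\ge\ell/d-(d-1)r\ge0$, and $|m_i-\ell/d|\le d(r+1)$ for all $i$. Define
\[
R_m=\prod_{i=1}^d\big(q2^{m_i},\,2q2^{m_i}\big].
\]
These boxes are pairwise incomparable, because each of two distinct vectors
with the same sum exceeds the other in some coordinate.

Each $n_i$ is within a factor $\rho$ of $(MN)^{1/d}$. In addition,
$2^{d(r+1)}\le2^d\sigma^{-1/(4d)}$ and $Q^{1/d}\le\log(1/\sigma)$. Thus
(\ref{fit}) gives
\[
\frac{\sigma^{5/(4d)}}{\log(1/\sigma)}\lesssim\frac{q2^{m_i}}{n_i}
\lesssim\sigma^{3/(4d)}.
\]
Since $5/(4d)<1$, these ratios lie in $[\sigma,1/2]$ when $\sigma_0$ is small.
Therefore all the boxes lie in $\G$, with $|\dn R_m|=(2q)^d2^\ell$. Moreover,
the slab $\{x\in\G:x_1\le\min_mq2^{m_1}\}$ has at least $s$ positions and is
disjoint from every $\up R_m$.

\subsection{The Case $\lambda\le J/2^{d+4}$}
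Let $z=\sqrt{\lambda J/2^d}$. Then $4\lambda\le z\le Q$ and $z\gtrsim\Delta$,
so it suffices to show $\kappa\ge z/2$. This is clear if $z<1$. Otherwise, take
$q=1$ and the integer $\ell$ with $s/(2z)<2^{\ell+d}\le s/z$. Since
$s=2^dNz^2/J$, we have
\[
2^\ell>\frac{Nz}{2J}\ge\frac{2^L}{2Q}\ge2^{L/4},
\]
and (\ref{fit}) holds. The boxes contain $J2^\ell>Nz/2$ positions, so some
column receives more than $z/2$ of them. Each such position $x$ has
$|\dn\{x\}|\le s/z$. Hence any set of at most $\lfloor z\rfloor$ of them lies
in a staircase of size at most $s$. As $\lfloor z\rfloor\ge z/2$, we get
$\kappa\ge z/2$.

\subsection{The Case $\lambda>J/2^{d+4}$}
Now $\Delta\lesssim(\lambda L)^{1-1/d}\lesssim\lambda$, so we may assume
$\kappa\le2\lambda$. Let $\beta=4^{-d-3}$ and choose $w=2^\ell$ with
$\beta N/2<w\le\beta N$. Then $\ell\ge L-2d-7\ge L/4$ and $2^dJw\le s$. Let
$q\ge1$ be the largest integer with $Jw(2q)^d\le s$. Then $Jw(4q)^d>s$, so
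(\ref{fit}) holds. Also $q\lesssim(\lambda/Q)^{1/d}$.

Divide each $R_m$ into $q^d$ tiles with side lengths $2^{m_i}$, indexed by
$y\in[q]^d$. A {\it layer} consists of the tiles with a given value of
$y_1+\cdots+y_d$. Each box has at most $dq$ layers, and the tiles of a layer
are pairwise incomparable. Select $\lfloor J/3\rfloor\ge J/5$ of the boxes, and
let $\mathcal U_t$ consist of their $t$-th layers. Let $\mathcal V$ consist of
a largest layer of each remaining box. Then
$|\mathcal U_t|\le|\mathcal V|/2$. Condition (\ref{room}) follows from
$Jw(2q)^d\le s$ and the slab above. Furthermore,
\[
|U|\ge\frac{Jwq^d}{5}>\frac{s}{5\cdot4^d},\qquad
2w\kappa\le4\beta s=\frac{s}{16\cdot4^d}.
\]
Lemma~\ref{lem:exchange} with $h\le dq$ gives
\[
\kappa-\lambda\ge\frac{\lambda}{8\cdot4^d\,dq}\gtrsim\lambda(Q/\lambda)^{1/d}
=(\lambda L)^{1-1/d}\gtrsim\Delta.
\]

\subsection{The Case $N<2^{L_0}$}
Here $\Delta\lesssim s^{1-1/d}$. For bounded $s$, the claim follows from
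$\kappa\ge\lambda$ by taking $c$ small, so let $s$ be large. Put $b=16d$ and
$q=\lfloor s^{1/d}/b\rfloor$, and use single positions as tiles ($w=1$). Let
$U=(2q,(b-1)q]^d$, and let $V$ be a largest layer of the box
$(q,2q]\times((b-1)q,bq]^{d-1}$. The first two coordinates show that $U$ and
$V$ are incomparable. We have $|V|\ge q^{d-1}/d$. Since $(1-3/b)^d\ge13/16$, we
also have $|U|\ge3s/4$ for large $s$.

For small $\sigma_0$, we have $bq\le\min_in_i$ and $q/n_1\ge\sigma$. Hence
(\ref{room}) holds, because $\dn(U\cup V)\subseteq[bq]^d$ and the slab
$x_1\le q$ avoids $\up(U\cup V)$. Cut each of the at most $dbq$ layers of $U$
into as few parts of size at most $\lfloor|V|/2\rfloor$ as possible. This gives
families $\mathcal U_1,\dots,\mathcal U_h$ with
$h\le dbq+s/\lfloor|V|/2\rfloor\lesssim s^{1/d}$.

If $\kappa\ge3s/5$, then $\kappa-\lambda\ge s/10$, since $N\ge2$. Otherwise
Lemma~\ref{lem:exchange} gives
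$\kappa-\lambda\ge3s/(20hN)\gtrsim s^{1-1/d}$. In both situations
$\kappa-\lambda\gtrsim\Delta$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pps:exact}}\label{app:exact}
We may assume $\tau\ge1$. Indeed, for $\tau<1$ the claim is $\kappa^*(s)=1$.
This follows by monotonicity from the least $s$ with $\tau\ge1$, for which
$\tau=1+o(1)$ and $k((1+\varepsilon)\tau)=1$.

Let $H(t)$ be the hyperbolic cross, that is, the set of positive integer
vectors with $x_1\cdots x_d\le t$. The classical divisor estimate
\cite[Ch.~XII]{Titchmarsh} states that
$|H(t)|=(1+o(1))\,t(\ln t)^{d-1}/(d-1)!$ as $t\to\infty$. Both values of $t$
chosen below are within a constant factor of
$s/\sqrt\tau=(d-1)!\,N\sqrt\tau/(\ln N)^{d-1}$. They therefore satisfy $t=o(N)$
and $\ln t=(1+o(1))\ln N$. For large $N$, it follows that $H(t)\subseteq\G$ and
\begin{equation}\label{cross}
|H(t)|=(1+o(1))\,N\tau\,t/s.
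\end{equation}

\subsection{Lower Bound}
Let $k=k((1-\varepsilon)\tau)-1$. If $k=0$, there is nothing to prove.
Otherwise $k(k+1)<(1-\varepsilon)\tau$, and (\ref{cross}) with $t=s/(k+1)$
gives $|H(t)|>kN$. Some column then receives $k+1$ positions of $H(t)$. They
lie in a staircase of size at most $(k+1)t=s$, so every load is at least $k+1$.

\subsection{Upper Bound}
Let $k=k((1+\varepsilon)\tau)$ and $\eta=\varepsilon/4$, so that
$(1+\varepsilon)(1-\eta)>1$. Fix an integer $b\ge2$ with
$(1-2^{1-b})^d\ge1-\eta$, and put
\[
t=\frac{s}{(1-\eta)(k+1)},\qquad T=2\lceil t\rceil,\qquad N'=b^dT=o(N).
\]
We place the positions of $\G$ in three stages.

First, by (\ref{cross}),
\[
|H(t)|\le\frac{(1+o(1))\,kN}{(1+\varepsilon)(1-\eta)}\le k(N-N').
\]
Distribute $H(t)$ over $N-N'$ columns, with at most $k$ positions in each.

Second, place the set $O=(\G\cap H(s))\setminus H(t)$ in the other $N'$
columns, which we label by $\mathbb{Z}_b^d\times\mathbb{Z}_T$. Number the
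positions of $O\cap D_m$ consecutively, and send the $i$-th one to the column
$(m\bmod b,\ i\bmod T)$. If $a\ge1$ positions of $O\cap D_m$ lie in the same
column, then each of them satisfies
\begin{equation}\label{weight}
x_1\cdots x_d>at.
\end{equation}
For $a=1$, this holds because $x\notin H(t)$. For $a\ge2$, it holds because
$x_1\cdots x_d\ge|D_m|>(a-1)T\ge at$.

Let $F\subseteq O$ consist of $k+1$ positions in one column. In each group met
by $F$, choose one $x\in F$ and form the corner box
\[
C(x)=\prod_{i=1}^d\big(2^{1-b}x_i,\ x_i\big]\subseteq\dn F,\qquad
|C(x)|\ge(1-\eta)\,x_1\cdots x_d.
\]
These boxes are disjoint. Indeed, let $x\in D_m$ and $x'\in D_{m'}$ be two of
the chosen positions. Since $m\ne m'$ and $m\equiv m'\pmod b$, we may assume
that $m_i\ge m_i'+b$ for some $i$. Then
$2^{1-b}x_i\ge2^{m_i'+1}>x_i'$. Applying (\ref{weight}) in each group now gives
$|\dn F|>(1-\eta)(k+1)t=s$. Hence no staircase of size at most $s$ contains
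$F$.

Third, we complete the assignment to a permutation. By (\ref{weight}), a column
of the second stage receives fewer than $s/t\le k+1$ positions from each group,
and at most $(1+\log s)^d$ groups meet $H(s)$. So every column holds at most
$(k+1)(1+\log s)^d$ positions, which is polylogarithmic in $N$. For large $N$
this is less than $M$, because $M\ge\theta^dN^{d-1}$. Fill the vacant places
arbitrarily with the positions of $\G\setminus H(s)$. None of them belongs to a
staircase of size at most $s$, so the resulting permutation has load at most
$k$. \hfill$\blacksquare$

\end{document}
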